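\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\GMV}{\mathrm{GMV}}
\newcommand{\COST}{\mathrm{COST}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\viol}{\mathrm{viol}}
\newcommand{\bit}{\mathrm{bit}}

\title{Pricing and dispatching under Markovian demand:\\
a little extra speed gives a quasi-polynomial approximation scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With non-atomic drivers and known demand, optimal ride-sharing prices and dispatches solve a small convex program. Real demand is driven by weather and other shocks that do not average out in a large market, and the program then grows exponentially with the horizon. We study this problem when demand is modulated by finite, observed Markov chains.

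At a prescribed driving speed, the problem is nearly inapproximable. Even with zero costs, no quasi-polynomial algorithm approximates the optimal gross merchandise volume (GMV) within a factor $2^{(\log N)^{1-\eta}}$, where $N$ is the input size and $\eta>0$ is fixed, unless PSPACE has quasi-polynomial algorithms. Our main result is that this hardness disappears if empty vehicles may drive slightly faster than those of the benchmark. For zero costs and polynomially bounded data, we then compute a $(1-\varepsilon)$-optimal policy in quasi-polynomial time, for every network and horizon and with no mixing assumption. No extra speed is needed outside a small exceptional set of speeds. With time-independent costs, we lose an $\varepsilon$ fraction of the benchmark's GMV and a small additive term. Under the Exponential Time Hypothesis, the running time cannot be made polynomial, even for a constant approximation factor and any constant speed advantage.
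\end{abstract}

\section{Introduction}

A ride-sharing platform moves its supply whenever it sells a ride, so prices and dispatches must be planned together. Chen, Shen, Tang and Zuo \cite{CSTZ} formulate this task as a Markov decision process whose state is the distribution of a continuum of drivers. They show that randomized prices ``iron'' the revenue curves and turn the problem into a convex program of polynomial size.

Their demand varies over time but is known in advance. A large market smooths out the decisions of individual riders. It does not smooth out a storm or a transit outage. Such events are commonly modeled by a Markov chain \cite{CFT}. The problem then remains convex, but the existing approaches meet two difficulties. First, the convex program has variables for every history of the chain, so its size is exponential in the horizon. Second, dynamic programming must cover all driver distributions, so its cost is exponential in the number of regions.

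In this paper we ask whether nearly optimal prices and dispatches can still be computed. The answer depends on whether an empty vehicle can make up a little lost time.

\subsection{Our contribution}

We keep the non-atomic, non-strategic drivers of \cite{CSTZ}. Demand is modulated by any number of independent, observed, finite Markov chains, and each demand curve is tabulated as a function of the chains that affect it. For example, there may be one chain for the weather and one for each region. The chains need not be stationary or mixing. Travel costs do not depend on time, and an empty trip is no slower than a trip with a rider.

Our main result is a quasi-polynomial algorithm whose empty trips take a factor $1-\sigma$ of the benchmark's time. Against every adaptive benchmark policy $q$, it earns
\[
(1-\varepsilon)\GMV(q)-\COST(q)-\delta P,
\]
where $P$ is the largest value or cost (Theorem \ref{thm:main}). The time remains quasi-polynomial as long as $1/\sigma$, $1/\varepsilon$ and $\log(1/\delta)$ are polylogarithmic. For zero costs and polynomially bounded data, this is a multiplicative approximation scheme. For every instance, the same guarantee holds with no speed advantage, except on a small set of empty-driving speeds (Theorem \ref{thm:generic}).

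The algorithm rests on a structural result: some near-optimal flow is almost a sum of terms, each depending on polylogarithmically many past states of the chains (Theorem \ref{thm:structure}). To prove it, we let each driver occasionally pause and replace the history of the pause by a simulated one with the same endpoints. He then catches up with the itinerary that the benchmark prescribes for the altered history. Averaging over drivers removes complicated dependence on the past, even when the chains never forget their initial states.

We also show that both relaxations are needed. At a prescribed speed, no quasi-polynomial algorithm achieves a factor $2^{(\log N)^{1-\eta}}$ unless PSPACE has quasi-polynomial algorithms (Theorem \ref{thm:pspace}). With any constant speed advantage, no constant factor is achievable in time $N^{o(\log\log N)}$ under the Exponential Time Hypothesis (Theorem \ref{thm:eth}). Both results hold for one chain, zero costs and polynomially bounded data.

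\subsection{Related work}

Steady-state pricing of a finite fleet is studied by Banerjee, Freund and Lykouris \cite{BFL}. Elmachtoub and Shi \cite{ES} give a tight guarantee for static prices in that setting. These models have constant demand rates.

The closest model to ours is the stochastic fluid model of Cashore, Frazier and Tardos \cite{CFT}. There are three main differences: (i) they study the incentives of strategic drivers, which we do not; (ii) their mechanism solves a convex program over the entire scenario tree, while we approximate such a program without building the tree; (iii) we identify limits on what any efficient algorithm can achieve.

Our problem is a multistage stochastic program. For independent stages, the recent bound of Lecl\`ere \cite{Lec} for stochastic dual dynamic programming is polynomial in the horizon but exponential in the state dimension. Dynamic stochastic approximation \cite{LZ} is exponential in the horizon. Cetin, Chen and Goldberg \cite{CCG} and Zhang and Jaillet \cite{ZJ} obtain additive error $\varepsilon T$ over $T$ stages for suitably normalized problems, at a cost exponential in a power of $1/\varepsilon$. They allow more general correlations than we do. Their bounds do not give an efficient relative guarantee when the optimum is polynomially smaller than the largest possible reward.

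Dyer and Stougie \cite{DS} prove PSPACE-hardness of multistage programs whose probabilities depend on the decisions; see also \cite{HKW} for the two-stage case. In our hard instances the randomness is exogenous, the constraints describe a deterministic single-commodity flow, and the rewards are nonnegative and concave.

We borrow several tools. Speed augmentation comes from scheduling \cite{KP}. Deducing a guarantee for most resource levels from an augmented guarantee is Young's idea of loose competitiveness \cite{Young}. Polynomial and bounded-memory decision rules appear in \cite{BK,GJN}. That resampling suppresses high-order terms is standard for product distributions \cite{OD}; we adapt this to Markov bridges on a dyadic tree. The lower bounds use the sum-check protocol \cite{LFKN}, the proof of $\mathrm{IP}=\mathrm{PSPACE}$ \cite{Shamir,Shen}, the merging of claims about a low-degree extension \cite{GKR}, and the streaming evaluation of such an extension \cite{CTY}.

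\section{Model}\label{sec:model}

The city is a strongly connected digraph $G=(V,E)$. Riders appear in periods $\tau=0,\dots,T$, where $T\ge2$. In each period the platform observes the environment, posts prices and dispatches drivers.

\paragraph{Drivers}
A unit mass of non-atomic drivers starts from a given distribution over $V$. Edge $e$ has an integer travel time $\Delta(e)\ge1$ and a cost $c(e)\ge0$, paid on every traversal. A \emph{service trip} starts at an integer time, takes time $\Delta(e)$, and may carry a rider. An \emph{empty trip} may start at any time and takes time $\kappa\Delta(e)$. We call $\kappa\in(0,1]$ the \emph{pace}, so a smaller pace is faster. Waiting is free. Pace $1$ gives the dynamics of \cite{CSTZ}.

\paragraph{Markovian Environment}
There are $M$ independent finite Markov chains, with explicit and possibly time-dependent transition matrices. Their joint state $\omega_\tau=(\omega^1_\tau,\dots,\omega^M_\tau)$ is observed at time $\tau$. We write $\omega=(\omega_0,\dots,\omega_T)$.

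\paragraph{Demand Function}
The demand on edge $e$ in period $\tau$ depends on the current states of at most $L$ chains. For each combination of these states, the input lists finitely many rider values and their masses. Let $D_\tau(p\mid e,\omega_\tau)$ be the mass with value at least $p$. Unserved riders leave immediately.

\paragraph{Design Objectives}
A policy gives each driver a randomized itinerary that uses only the states observed so far. Drivers randomize independently. Its expected total fare is $\GMV$, its expected travel cost is $\COST$, and its profit is their difference. Let $\OPT(\kappa)$ be the optimal profit at pace $\kappa$.

All data are rational. We write $P$ for the largest value or cost, and $N$ for the input size, with $T$ in unary. We may ignore chains with a single state, so $L\le\log_2N$.

\subsection{Reducing the action space}

Suppose that a mass $q$ of drivers makes a service trip on $e$ in period $\tau$. The best total fare under randomized prices is
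\[
r_{e,\tau}(q,\omega)=\max\bigl\{\E_p[pD_\tau(p\mid e,\omega_\tau)]:\ \E_p[D_\tau(p\mid e,\omega_\tau)]\le q\bigr\}.
\]
This is the ironed revenue curve of \cite{CSTZ}, made constant after its peak. It is piecewise linear and concave, vanishes at $0$, and has slopes in $[0,P]$. A lottery over two prices attains it. Hence it suffices to choose the flows.

Let $\kappa$ be a multiple of $1/Q$, where the integer $Q$ is counted in unary in $N$. Rounding all departure times down to multiples of $1/Q$ keeps an itinerary feasible and leaves its service trips unchanged. It needs no extra information, because nothing is revealed between integer times.

We therefore use an acyclic network with nodes $(v,t)$, for $t\in\{0,1/Q,\dots,T\}$. Its arc set $A$ consists of service, empty and waiting arcs. Arcs ending after $T$ lead to a sink. Let $w_u$ be the initial supply at node $u$, and let $\tau(a)$ be the departure time of arc $a$, rounded down.

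\begin{observation}\label{obs:flow}
A policy is equivalent to a family $q_a(\omega)\ge0$, $a\in A$, such that $q_a$ depends only on $\omega_0,\dots,\omega_{\tau(a)}$ and, at every node $u$ other than the sink,
\[
\mathrm{imb}_u(q):=w_u+\sum_{a\in\mathrm{IN}(u)}q_a-\sum_{a\in\mathrm{OUT}(u)}q_a=0 .
\]
We have $\GMV(q)=\E\sum_a r_a(q_a,\omega)$ and $\COST(q)=\E\sum_a c_aq_a$, where $r_a=0$ unless $a$ is a service arc.
\end{observation}

Indeed, $q_a(\omega)$ is the probability, given $\omega$, that a random driver uses $a$. Conversely, a driver realizes $q$ by choosing each outgoing arc in proportion to its flow. By concavity, randomizing over flows does not help.

Call an instance \emph{$\gamma$-bounded} if every nonzero value is at least $\gamma P$, and every nonzero demand mass, initial mass and probability $\Pr[\omega^i_\tau=s]$ is at least $\gamma$. It is \emph{polynomially bounded} if $\gamma\ge N^{-O(1)}$.

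\section{Problem Analysis}\label{sec:structure}

In this section we show that slightly faster drivers need only simple decision rules. Let $\mathcal H_a(d)$ be the linear span of all functions of $\omega$ that depend on at most $d$ chains in at most $d+2$ periods, none later than $\tau(a)$. We write $\|f\|^2=\E f^2$.

\begin{theorem}\label{thm:structure}
Let $0<\kappa'<\kappa\le1$ be multiples of $1/Q$, and let $\varepsilon\in(0,1)$. Put
\[
\sigma=1-\frac{\kappa'}{\kappa},\qquad
\mu=\frac{\varepsilon}{L+\lceil1/\sigma\rceil\lceil\log_2T\rceil}.
\]
For every policy $q$ with pace $\kappa$ there is a policy $\bar q$ with pace $\kappa'$ such that:
\begin{enumerate}
\item $\GMV(\bar q)\ge(1-\varepsilon)\GMV(q)$ and $\COST(\bar q)\le\COST(q)$;
\item for every arc $a$ and integer $d\ge1$, some $y_a\in\mathcal H_a(d)$ satisfies $\|y_a\|\le1$ and $\|\bar q_a-y_a\|\le e^{-\mu d/2}$.
\end{enumerate}
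\end{theorem}

The theorem follows from Lemmas \ref{lem:delay}--\ref{lem:order}. By adding periods without demand, we may assume that $T$ is a power of two.

\subsection{Resampling the history}

Consider the binary tree of dyadic intervals $[j2^i,(j+1)2^i]\subseteq[0,T]$ of length at least $2$. Every integer strictly between $0$ and $T$ is the midpoint of exactly one of them.

\begin{definition}
A \emph{view} $S$ is a set of chains and dyadic intervals that contains every ancestor of each of its intervals. Its \emph{kept times} are $0$, $T$ and the midpoints of its intervals. Let $E_S$ denote conditional expectation given the states of the chains in $S$ at the kept times.
\end{definition}

Mark every chain and every interval independently with probability $\mu$. The random view $\mathbf S$ consists of the unmarked chains and of the unmarked intervals with no marked ancestor. For every fixed view $S$,
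\begin{equation}\label{eq:survive}
\Pr[S\subseteq\mathbf S]=(1-\mu)^{|S|}.
\end{equation}

We define an altered history $\tilde\omega$. A marked chain is replaced by an independent simulation. An unmarked chain is copied at the kept times. Between consecutive kept times it is resampled from its conditional law given the two endpoints. The construction has three properties.
\begin{itemize}
\item Given the marks, $\tilde\omega$ has the law of $\omega$. In particular, $\tilde\omega$ is independent of the marks.
\item Given the marks and $\omega$, the law of $\tilde\omega$ depends only on the states of the unmarked chains at the kept times.
\item The prefix $\tilde\omega_0,\dots,\tilde\omega_\tau$ can be generated at time $\mathrm{next}(\tau)$, the first kept time that is at least $\tau$.
\end{itemize}

\subsection{Catching up}

Each driver draws his own marks and altered history. He simulates a \emph{virtual driver} who starts in the same region and follows $q$ on $\tilde\omega$. Let the virtual trips start at times $t_1<t_2<\cdots$.

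The real driver traverses the same edges in the same order. He starts trip $i$ at time
\begin{equation}\label{eq:depart}
t_i'=\max\{t_i,\ \mathrm{next}(\lfloor t_i\rfloor),\ \text{his arrival time from trip }i-1\},
\end{equation}
where the last term is $0$ for $i=1$. If $t_i'=t_i$ and the virtual trip is a service trip, he makes a service trip. Otherwise he drives empty at pace $\kappa'$. Trips that would start after $T$ are omitted.

The second term in \eqref{eq:depart} ensures that he uses only available information. Thus the rule defines a policy with pace $\kappa'$, which we call $\bar q$.

Call a period $\tau$ \emph{exposed} if some marked interval $[l,r]$ satisfies $l<\tau<l+(r-l)/\sigma$.

\begin{lemma}\label{lem:delay}
If $\tau$ is not exposed, then $\tau$ is kept, and a virtual trip with $t_i=\tau$ has $t_i'=\tau$.
\end{lemma}

\begin{proof}
A period that is not kept lies strictly inside a maximal marked interval $[l,r]$. It is therefore exposed, and its next kept time is $r$.

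Suppose that trip $i$ is late, meaning $t'_i>t_i$. If the maximum in \eqref{eq:depart} is attained by the last term, then trip $i-1$ was also late, because a trip that starts on time ends no later than its virtual counterpart.

Going backwards, we find $j\le i$ with $t'_j=\mathrm{next}(\lfloor t_j\rfloor)>t_j$, such that trips $j,\dots,i$ are all late and follow each other without waiting. Late trips are driven empty, in at most $1-\sigma$ times their virtual duration. Hence
\[
t_i<t_i'\le t_j'+(1-\sigma)(t_i-t_j).
\]
Let $[l,r]$ be the maximal marked interval containing $\lfloor t_j\rfloor$ in its interior. Then $l<t_j<r=t'_j$, and
\[
l<t_i<t_j+\frac{r-t_j}{\sigma}\le l+\frac{r-l}{\sigma}.
\]
So $\tau=t_i$ would be exposed.
\end{proof}

\begin{lemma}\label{lem:value}
$\GMV(\bar q)\ge(1-\varepsilon)\GMV(q)$ and $\COST(\bar q)\le\COST(q)$.
\end{lemma}

\begin{proof}
Fix a service arc $a$ in period $\tau$. Let $\mathcal G$ be the event that $\tau$ is not exposed and that no chain affecting $r_a$ is marked. At most $\lceil1/\sigma\rceil$ intervals of each length can expose $\tau$. By the choice of $\mu$, we get $\Pr[\mathcal G]\ge1-\varepsilon$.

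Let $z$ be the probability that the real driver uses $a$, given $\omega$, $\tilde\omega$ and the marks. Then $\bar q_a=\E[z\mid\omega]$. On $\mathcal G$, Lemma \ref{lem:delay} gives $z=q_a(\tilde\omega)$ and $r_a(\cdot,\omega)=r_a(\cdot,\tilde\omega)$. By concavity and nonnegativity,
\[
\E\, r_a(\bar q_a,\omega)\ge\E\, r_a(z,\omega)
\ge\E\bigl[\mathbf 1_{\mathcal G}\,r_a(q_a(\tilde\omega),\tilde\omega)\bigr]
=\Pr[\mathcal G]\;\E\, r_a(q_a(\omega),\omega).
\]
The equality holds because $\tilde\omega$ is independent of the marks and has the law of $\omega$. Summing over $a$ proves the first claim.

The real driver traverses a prefix of the virtual driver's edges. Costs are nonnegative and independent of time, which proves the second claim.
\end{proof}

\subsection{Decision rules of low order}

\begin{lemma}\label{lem:basis}
The functions of $\omega$ have an orthonormal basis with the following property. For each basis function $\phi$ there is a view $S_\phi$ such that $E_S\phi=\phi$ if $S_\phi\subseteq S$, and $E_S\phi=0$ otherwise.
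\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:commute}
E_SE_{S'}=E_{S\cap S'} .
\end{equation}
The chains are independent, so it suffices to consider one chain. The identity is immediate unless that chain belongs to both views.

Two consecutive kept times of $S\cap S'$ either are adjacent integers or delimit a dyadic interval missing from $S$ or from $S'$. So at least one of the two views keeps no time strictly between them. Given the states at the kept times of $S\cap S'$, the segments of the path between these times are independent. Hence the observations of $S$ and of $S'$ are conditionally independent given those of $S\cap S'$. This proves \eqref{eq:commute}.

Thus the $E_S$ are commuting orthogonal projections, and they have a common orthonormal eigenbasis with eigenvalues $0$ and $1$. For a basis function $\phi$, consider the views $S$ with $E_S\phi=\phi$. They include the full view. By \eqref{eq:commute}, they are closed under intersection and under enlargement. Let $S_\phi$ be the smallest of them.
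\end{proof}

\begin{lemma}\label{lem:order}
Let $\Pi$ be the orthogonal projection onto the span of the $\phi$ with $|S_\phi|\le d$. Then $\|\bar q_a-\Pi\bar q_a\|\le e^{-\mu d/2}$ for every arc $a$.
\end{lemma}

\begin{proof}
The real itinerary is determined by $\mathbf S$, $\tilde\omega$ and independent randomness. Therefore
\[
\bar q_a=\sum_S\Pr[\mathbf S=S]\,g_S,\qquad 0\le g_S\le1,\qquad E_Sg_S=g_S .
\]
Put $f=\bar q_a-\Pi\bar q_a$. Then
\[
\|f\|^2=\langle f,\bar q_a\rangle
=\E_{\mathbf S}\langle E_{\mathbf S}f,g_{\mathbf S}\rangle
\le\bigl(\E_{\mathbf S}\|E_{\mathbf S}f\|^2\bigr)^{1/2}.
\]
By Lemma \ref{lem:basis} and \eqref{eq:survive},
\[
\E_{\mathbf S}\|E_{\mathbf S}f\|^2
=\sum_{|S_\phi|>d}(1-\mu)^{|S_\phi|}\langle f,\phi\rangle^2
\le e^{-\mu d}\|f\|^2 .
\]
The two displays give the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:structure}]
Part 1 is Lemma \ref{lem:value}. For part 2, the function $\Pi\bar q_a$ may depend on the future, so we take
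\[
y_a=\E[\Pi\bar q_a\mid\omega_0,\dots,\omega_{\tau(a)}].
\]
This conditional expectation fixes $\bar q_a$ and does not increase norms. So $\|y_a\|\le1$, and Lemma \ref{lem:order} bounds $\|\bar q_a-y_a\|$.

Each $\phi$ with $|S_\phi|\le d$ depends on at most $d$ chains in at most $d+2$ periods. By independence and the Markov property, conditioning replaces those of its periods that are later than $\tau(a)$ by the single period $\tau(a)$. Hence $y_a\in\mathcal H_a(d)$.
\end{proof}

\section{Near-Optimal Solution in Markovian Environment}

We now optimize over the decision rules of Section \ref{sec:structure}.

\begin{theorem}\label{thm:main}
Let $0<\kappa'<\kappa\le1$ be multiples of $1/Q$, let $\sigma=1-\kappa'/\kappa$, and let $\varepsilon,\delta\in(0,1)$. A randomized algorithm computes a policy with pace $\kappa'$ whose expected profit is at least
\[
(1-\varepsilon)\GMV(q)-\COST(q)-\delta P
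\]
for every policy $q$ with pace $\kappa$. The policy is feasible for every history. Computing and executing it takes expected time $N^{O(d^2)}$, where
\[
d=O\!\left(\frac{L+\sigma^{-1}\log T}{\varepsilon}\,\log\frac N\delta\right).
\]
If costs are zero and the instance is $\gamma$-bounded, the choice $\delta=\varepsilon\gamma^{L+2}$ gives expected GMV at least $(1-2\varepsilon)\OPT(\kappa)$.
\end{theorem}

A decision rule $y$ need not be a feasible flow. We measure its violation by
\[
\viol(y)=\sum_a\max(-y_a,0)+\sum_u|\mathrm{imb}_u(y)|.
\]

\begin{definition}
The \emph{proportional dispatching scheme} $\hat y$ splits the drivers at each node among its outgoing arcs in proportion to $y_a^+=\max(y_a,0)$. If all these weights vanish, it splits them equally.
\end{definition}

If each $y_a$ depends only on $\omega_0,\dots,\omega_{\tau(a)}$, then $\hat y$ is a feasible policy.

\begin{lemma}\label{lem:repair}
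For every arc $a$, we have $|\hat y_a-y_a|\le3\,\viol(y)$.
\end{lemma}

\begin{proof}
We have $\sum_u|\mathrm{imb}_u(y^+)|\le2\,\viol(y)$. Let $\pi_a$ be the splitting fractions, and let $z=\hat y-y^+$. For an arc $a$ leaving $u$,
\[
z_a=\pi_a\Bigl(\mathrm{imb}_u(y^+)+\sum_{a'\in\mathrm{IN}(u)}z_{a'}\Bigr).
\]
The network is acyclic, so
\[
z_a=\sum_u\mathrm{imb}_u(y^+)\Pr[\text{the $\pi$-walk from $u$ uses $a$}].
\]
Hence $|z_a|\le2\,\viol(y)$. Finally, $|y_a^+-y_a|\le\viol(y)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Normalize $P=1$, and let $\alpha=|A|=N^{O(1)}$ be the number of arcs at pace $\kappa'$. Extend each $r_a$ to negative arguments with slope $1$. Define the concave function
\[
\Psi(y,\omega)=\sum_a\bigl(r_a(y_a,\omega)-c_ay_a\bigr)-3\alpha\,\viol(y).
\]
Each summand is $1$-Lipschitz. By Lemma \ref{lem:repair}, the profit of $\hat y$ is at least $\bar\Psi(y):=\E\,\Psi(y(\omega),\omega)$. Every supergradient of $\Psi$ has coordinates of absolute value at most $1+9\alpha\le10\alpha$.

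Let $d=\lceil(2/\mu)\ln(20\alpha^2/\delta)\rceil$ and $\mathcal H=\prod_a\mathcal H_a(d)$, with $\|y\|^2=\sum_a\|y_a\|^2$. Theorem \ref{thm:structure} gives $y^*\in\mathcal H$ with $\|y^*\|^2\le\alpha$ and
\begin{equation}\label{eq:target}
\bar\Psi(y^*)\ge\bar\Psi(\bar q)-10\alpha^2e^{-\mu d/2}
\ge(1-\varepsilon)\GMV(q)-\COST(q)-\delta/2 .
\end{equation}

We maximize $\bar\Psi$ by stochastic gradient ascent in $\mathcal H$. Each $\mathcal H_a(d)$ is spanned by at most $F=N^{O(d^2)}$ indicator functions, which we collect in a vector $\varphi_a$. The Gram matrix $\Gamma_a=\E[\varphi_a\varphi_a^{\top}]$ can be computed exactly from the transition matrices. Using its pseudoinverse, put
\[
K_a(\omega,\omega')=\varphi_a(\omega)^{\top}\Gamma_a^{+}\varphi_a(\omega').
\]
For $f\in\mathcal H_a(d)$ and every history $\omega$ of positive probability, we have $\langle K_a(\omega,\cdot),f\rangle=f(\omega)$. Moreover, $\E_\omega\|K_a(\omega,\cdot)\|^2=\operatorname{rank}\Gamma_a\le F$.

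Start from $y^1=0$. In step $j$, sample a fresh history $\omega^{(j)}$, and take a supergradient $s$ of $\Psi(\cdot,\omega^{(j)})$ at $y^j(\omega^{(j)})$. Set
\[
y_a^{j+1}=y_a^j+\zeta s_aK_a(\omega^{(j)},\cdot).
\]
Expanding the square and using concavity gives
\[
\E\|y^{j+1}-y^*\|^2\le\E\|y^j-y^*\|^2-2\zeta\bigl(\bar\Psi(y^*)-\E\bar\Psi(y^j)\bigr)+100\zeta^2\alpha^3F.
\]
Sum this over $J$ steps, and let $y$ be the average of $y^1,\dots,y^J$. Then
\[
\E\bar\Psi(y)\ge\bar\Psi(y^*)-\frac{\alpha}{2\zeta J}-50\zeta\alpha^3F .
\]
For $\zeta=\delta/(200\alpha^3F)$ and $J=\lceil2\alpha/(\zeta\delta)\rceil$, the loss is at most $\delta/2$. We output $\hat y$, and \eqref{eq:target} gives the guarantee.

The supergradients can be chosen with a fixed common denominator. So all numbers have bit length polynomial in $N$, $F$ and $1/\delta$, and the time bound follows.

For the last claim, suppose that $\OPT(\kappa)>0$. Then some region with positive initial mass can reach a service arc that has positive-value demand with positive probability. Sending its drivers there earns at least $\gamma^L\cdot\gamma\cdot\gamma P$. Thus $\delta P\le\varepsilon\OPT(\kappa)$.
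\end{proof}

The optimum is monotone in the pace, so it cannot drop sharply at many paces. This lets us remove the speed advantage at most of them.

\begin{theorem}\label{thm:generic}
For every instance and all $\varepsilon,\delta,\eta\in(0,1)$, there is a union of intervals $B\subseteq(0,1]$ of total length at most $\eta$ with the following property. Given $\kappa\notin B$, a randomized algorithm computes a policy with pace $\kappa$ and expected profit at least
\[
(1-2\varepsilon)\GMV(q)-\COST(q)-2\delta P
\]
for every policy $q$ with the same pace. Its running time is that of Theorem \ref{thm:main}, with $1/\sigma\le Q=O(\log(T/\delta)/(\varepsilon\eta))$.
\end{theorem}

\begin{proof}
Let $U(\kappa)$ be the supremum of $(1-\varepsilon)\GMV-\COST$ at pace $\kappa$. A fast driver can imitate a slow one by waiting, so $U$ is nonincreasing. Also $0\le U\le(T+1)P$.

Put $V_j=U(j/Q)+\delta P$. Call $j\in\{1,\dots,Q\}$ \emph{bad} if $j\in\{1,Q\}$ or $V_{j+1}<(1-\varepsilon)V_{j-1}$. Since
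\[
\sum_{j=2}^{Q-1}\ln\frac{V_{j-1}}{V_{j+1}}\le2\ln\frac{T+2}{\delta},
\]
at most $2+(2/\varepsilon)\ln((T+2)/\delta)$ indices are bad. Let $Q$ be this number divided by $\eta$, rounded up. Let $B$ be the union of the intervals $((j-1)/Q,j/Q]$ over bad $j$.

Now let $\kappa\in((j-1)/Q,j/Q]$ with $j$ not bad. Apply Theorem \ref{thm:main} to the paces $j/Q$ and $(j+1)/Q$. Its output can be executed at pace $\kappa$, and it earns at least
\[
V_{j+1}-2\delta P\ge(1-\varepsilon)V_{j-1}-2\delta P\ge(1-\varepsilon)U(\kappa)-2\delta P .
\]
Finally, $(1-\varepsilon)U(\kappa)\ge(1-2\varepsilon)\GMV(q)-\COST(q)$.
\end{proof}

\section{Characterization of hardness}

Both theorems below hold for polynomially bounded instances with one chain, zero costs, and all rider values equal to $1$.

\begin{theorem}\label{thm:pspace}
Fix $\eta>0$. Unless $\mathrm{PSPACE}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$, no quasi-polynomial algorithm approximates $\OPT(1)$ within a factor $2^{(\log N)^{1-\eta}}$.
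\end{theorem}

\begin{theorem}\label{thm:eth}
Fix a rational $\kappa'\in(0,1]$ and a constant $C>1$. Under the Exponential Time Hypothesis, no algorithm with running time $N^{o(\log\log N)}$ can distinguish, given $v>0$, between $\OPT(1)\ge v$ and $\OPT(\kappa')\le v/C$.
\end{theorem}

The GMV of a policy can be estimated by simulation. Under the randomized versions of the two hypotheses, the same bounds therefore apply to computing and executing policies.

\subsection{From coverage games to dispatching}

\begin{definition}
A \emph{coverage game} over a prime field $\F$ has finite state sets $\Sigma_0,\dots,\Sigma_R$. Non-atomic players start in $\Sigma_0$, with integer masses that sum to $W$. In round $t$, a public uniform coin $\xi_t\in\F$ is drawn. A player in state $s$ then either quits or moves to a state in a given set $\mathrm{Mov}_t(s,\xi_t)\subseteq\Sigma_t$. The payoff is $\sum_{s\in\Sigma_R}\min(1,y_s)$, where $y_s$ is the final mass in $s$. We write $\val$ for the largest expected payoff.
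\end{definition}

A driver can take any edge whatever the environment does, so we cannot force him to obey a coin. Instead, we use a chain that a driver can follow but can almost never rejoin after leaving it.

\begin{lemma}\label{lem:embed}
Let $\kappa'\in(0,1]$ be a fixed rational, and let positive integers $\Delta_1,\dots,\Delta_R$ satisfy
\begin{equation}\label{eq:deadline}
\kappa'\sum_{j\ge t}\Delta_j>\sum_{j>t}\Delta_j\qquad\text{for all }t.
\end{equation}
From a coverage game with $R$ rounds one can build an instance of the kind above such that
\[
\val\le W\cdot\OPT(1)\le W\cdot\OPT(\kappa')\le\val+1 .
\]
The construction takes time polynomial in the size of the game, $|\F|$, $W$ and $T=\sum_t\Delta_t$.
\end{lemma}

\begin{proof}
Let $\K$ be an extension field of $\F$ with $RW\le|\K|\le RW|\F|$. Let $\pi:\K\to\F$ be a surjective $\F$-linear map. For $y=(a,b)\in\K^2$, put
\[
\mathrm{line}(y)=\{(x,ax+b):x\in\K\}.
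\]
Distinct values of $y$ give lines with at most one common point.

Let $Y_0=(0,0)$. Let $Y_t$ be the point of $\mathrm{line}(Y_{t-1})$ whose first coordinate is a fresh uniform $X_t\in\K$. The chain takes the value $Y_t$ at time $\tau_t=\sum_{j<t}\Delta_j$, for $t=1,\dots,R$, and does not change at other times.

The regions are the triples $(t,s,y)$ with $s\in\Sigma_t$ and $y\in\K^2$, together with a depot. There is an edge of length $\Delta_t$ from $(t-1,s,y)$ to $(t,s',y')$ whenever $y'\in\mathrm{line}(y)$ and $s'\in\mathrm{Mov}_t(s,\pi(x))$, where $x$ is the first coordinate of $y'$. The depot is joined to every region in both directions by edges longer than $T/\kappa'$.

Drivers start in the regions $(0,s,Y_0)$, with the masses of the game divided by $W$. The only demand is in period $T$. For each $s\in\Sigma_R$, a mass $1/W$ of riders with value $1$ travels from $(R,s,Y_R)$ to the depot.

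The instance is polynomially bounded. For $t\le2$, the probabilities of the values of $Y_t$ are multiples of $|\K|^{-2}$. For $t\ge3$, write $Y_{t-2}=(a,b)$. Then $a$ is uniform and $Y_t=(X_t,X_{t-1}(X_t+a)+b)$. So every value has probability at least $(1-1/|\K|)|\K|^{-2}$.

At pace $1$, drivers can follow the $Y_t$ and play the game with coins $\pi(X_t)$. This proves the first inequality. The second is monotonicity in the pace.

For the third, consider a random driver under a policy with pace $\kappa'$. Put $\tau_{R+1}=T$. By \eqref{eq:deadline}, he can serve a rider only if he starts his $t$-th edge strictly before $\tau_{t+1}$, for every $t$. We disregard him once he misses such a deadline or heads for the depot. Thus his $t$-th region $(t,s_t,y_t)$ is chosen before $X_{t+1}$ is revealed.

If $y_t\ne Y_t$, then $y_{t+1}=Y_{t+1}$ requires $Y_{t+1}\in\mathrm{line}(y_t)$. This has conditional probability at most $1/|\K|$. Hence drivers who leave the chain and later rejoin it contribute at most $R/|\K|\le1/W$ to the GMV.

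All other drivers who can serve a rider have $y_t=Y_t$ throughout. Write $X_t$ as $\pi(X_t)$ together with an independent remainder, and condition on all remainders. These drivers then follow a strategy for the game, in which a player quits on leaving the chain or on being disregarded. They contribute at most $\val/W$.
\end{proof}

\subsection{From algebraic claims to coverage games}

For a polynomial $f$ and a point $x$, let $f(x\mid i)$ be the univariate polynomial obtained by fixing all variables except the $i$-th to their values in $x$.

\begin{definition}
An \emph{$(m,b,\nu)$-check system} consists of polynomials $f_0,\dots,f_m$ over $\F$, of degree at most $\nu$ in each variable, with $f_0$ constant and $f_m=1$. For each $t\ge1$, it also has a list $J_t$ of $b$ variable indices, with first entry $i_t$, and a map $G_t$ such that
\[
f_{t-1}(x)=G_t\bigl(x_{J_t},\,f_t(x\mid i_t)\bigr)\qquad\text{for all }x.
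\]
\end{definition}

The usual interactive proof for the value of $f_0$ must remember a whole random point, which is too large for a player's state. We spread this memory over many players, and we compare their answers through crowding.

\begin{lemma}\label{lem:game}
Consider an $(m,b,\nu)$-check system. Let $\ell=\lceil\log_2(m+1)\rceil$, and suppose that $|\F|\ge30m(b\ell+b+\nu)$. For every $c_0\in\F$ and $k\ge1$, there is a coverage game with
\[
\val=2^k\ \text{ if }f_0=c_0,\qquad \val\le3.8^{k/2}\ \text{ if }f_0\ne c_0 .
\]
It has $O(km)$ rounds, at most $4^k|\F|^{O(b\ell+\nu)}$ states per round, and total mass $W=(1+|\F|^\ell)^k$. Its moves are computed from $c_0$, the $J_t$ and the $G_t$.
\end{lemma}

\begin{proof}
The game has $k$ successive stages with independent coins. A player has a type $I\subseteq\{1,\dots,k\}$. He is a \emph{recorder} in the stages of $I$ and a \emph{tester} in the others. Type $I$ has initial mass $Z^{|I|}$, where $Z=|\F|^\ell$. A surviving player writes one bit in each stage. His final state is just the string of these $k$ bits.

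\medskip\noindent\emph{Public quantities in one stage.}
Identify $0,\dots,m$ with their binary expansions in $\F^\ell$. Let $\chi_j$ be the multilinear polynomial that equals $1$ at $j$ and $0$ at the other points of $\{0,1\}^\ell$.

The stage has $m$ steps. Step $t$ draws a coin $\theta_t$ and then a coin $\rho_t$. Let $x^0=0$, and obtain $x^t$ from $x^{t-1}$ by setting coordinate $i_t$ to $\rho_t$. Put
\[
H_t=\sum_{j=1}^t\rho_j\chi_j .
\]
Each coordinate of $x^{t-1}$ equals $H_{t-1}(j)$, where $j$ is the last step that changed it, or $j=0$ if there is none. So there are fixed points $j_{t,1},\dots,j_{t,b}$ at which $H_{t-1}$ takes the values $x^{t-1}_{J_t}$.

Before step $1$, a uniform point $z\in\F^\ell$ is drawn using $\ell$ coins. In step $t$, let $C_t:\F\to\F^\ell$ be the curve of degree at most $b$ with $C_t(0)=z$ and $C_t(i)=j_{t,i}$ for $i=1,\dots,b$. If $\theta_t\in\{1,\dots,b\}$, we replace it by $0$. The step updates $z$ to $C_t(\theta_t)$.

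This update is an invertible affine map of $z$, because the Lagrange coefficient of $z$ vanishes only at $1,\dots,b$. Hence the final $z$ is uniform.

The stage ends with two coins $\lambda,\lambda'$. Let $\bit(h)$ be the parity of the least nonnegative residue of $\lambda h+\lambda'$. The \emph{true bit} of the stage is $\beta=\bit(H_m(z))$. For fixed $h\ne h'$, the two residues are independent and uniform, so
\begin{equation}\label{eq:hash}
\Pr[\bit(h)=\bit(h')]=\tfrac12(1+|\F|^{-2}).
\end{equation}

\medskip\noindent\emph{Recorders.}
Before $z$ is drawn, a recorder chooses a guess $z^*\in\F^\ell$. His state keeps $z^*$, $z$ and $H_t(z^*)$. He survives only if the final $z$ equals $z^*$. In that case he writes $\beta$.

\medskip\noindent\emph{Testers.}
A tester keeps $z$ and two field elements, initially $c=c_0$ and $h=0$. They stand for the claims $c=f_t(x^t)$ and $h=H_t(z)$. Before the coins of step $t$, he must choose univariate polynomials $u$ and $g$, of degrees at most $b\ell$ and $\nu$, with
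\[
u(0)=h,\qquad G_t\bigl((u(1),\dots,u(b)),\,g\bigr)=c .
\]
After the coins, and using the updated $z$, his values become
\[
c=g(\rho_t),\qquad h=u(\theta_t)+\rho_t\chi_t(z).
\]
He survives only if $c=1$ after step $m$. In that case he writes $1-\bit(h)$.

Each choice is made in a round whose coin is ignored. A state consists of the type, the bits written so far, and $O(b\ell+\nu)$ field elements. This gives the size bounds.

\medskip\noindent\emph{The case $f_0=c_0$.}
Let recorders guess uniformly. Let testers choose
\[
u_t^*=H_{t-1}\circ C_t,\qquad g_t^*=f_t(x^{t-1}\mid i_t).
\]
Both claims of a tester remain true, so he survives and writes $1-\beta$. For every outcome of the coins, exactly a $1/Z$ fraction of the recorders survives each stage.

Thus each type ends with mass $1$, at the string that agrees with the true bits exactly on $I$. These $2^k$ strings are distinct, so $\val=2^k$.

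\medskip\noindent\emph{The case $f_0\ne c_0$.}
Consider a tester in one stage, conditional on the past. Call step $t$ an \emph{accident} if $u\ne u_t^*$ but $u(\theta_t)=u_t^*(\theta_t)$, or if $g\ne g_t^*$ but $g(\rho_t)=g_t^*(\rho_t)$. By counting roots, the probability of any accident is at most
\[
m(b\ell+b+\nu)/|\F|\le1/30 .
\]

Suppose that there is no accident. If $u=u_t^*$ in every step, then $(u(1),\dots,u(b))=x^{t-1}_{J_t}$ in every step. A false claim $c\ne f_{t-1}(x^{t-1})$ then forces $g\ne g_t^*$, so the next claim about $f_t$ is false as well. Hence $c\ne1$ at the end, and the tester does not survive.

Otherwise $u\ne u_t^*$ in some step. After that step, $h\ne H_t(z)$. The next choice has $u(0)\ne u_{t+1}^*(0)$, so this claim stays false until the end.

Without an accident, a surviving tester therefore has $h\ne H_m(z)$. By \eqref{eq:hash}, the probability that he survives and writes $1-\beta$ is at most
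\[
\tfrac1{30}+\tfrac{29}{30}\cdot\tfrac12(1+|\F|^{-2})\le\tfrac8{15}.
\]

Give a player a score in each stage: $0$ if he does not survive, $1$ if he writes $\beta$, and $2$ if he writes $1-\beta$. Conditional on the past, the expected score is at most $1/Z$ for a recorder and at most $23/15$ for a tester.

Let $\mathrm{dist}(s)$ be the Hamming distance from $s$ to the string of true bits. Multiplying scores over stages and summing over types gives
\[
\E\sum_sy_s2^{\mathrm{dist}(s)}\le\sum_I\Bigl(\frac{23}{15}\Bigr)^{k-|I|}=\Bigl(\frac{38}{15}\Bigr)^k .
\]
Also $\sum_s2^{-\mathrm{dist}(s)}=(3/2)^k$. Since $\min(1,y)\le\sqrt y$, the Cauchy--Schwarz inequality yields
\[
\val\le\Bigl(\frac{38}{15}\cdot\frac32\Bigr)^{k/2}=3.8^{k/2}.\qedhere
\]
\end{proof}

\subsection{The two lower bounds}

Put $v=2^k/W$. Lemmas \ref{lem:embed} and \ref{lem:game} together give an instance with
\begin{equation}\label{eq:gap}
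\OPT(1)\ge v\ \text{ if }f_0=c_0,\qquad
\OPT(\kappa')\le2\cdot0.95^{k/2}\,v\ \text{ if }f_0\ne c_0 .
\end{equation}
We build the check systems backwards from $f_m=1$. Lists $J_t$ are padded by repeating entries.

\begin{proof}[Proof of Theorem \ref{thm:pspace}]
We reduce from quantified 3-CNF formulas of size $n$, whose truth is PSPACE-complete. First multiply by the multilinear indicator of each clause in turn. Then eliminate the quantifiers from the inside out, using
\[
g(0)g(1)\ \text{ for }\forall x_i,\qquad 1-(1-g(0))(1-g(1))\ \text{ for }\exists x_i,
\]
where $g=f_t(x\mid i)$. After each of these operations, linearize every variable in turn, using $(1-x_i)g(0)+x_ig(1)$.

Multiplication by a clause polynomial $\psi$ also has the required form, namely $\psi(x_{J_t})g(x_{i_t})$. Linearization preserves values on Boolean points and restores multilinearity. So we obtain an $(m,3,2)$-check system with $m=O(n^2)$, in which $f_0$ is the truth value of the formula.

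Take $c_0=1$, a sufficiently large prime $|\F|=n^{O(1)}$, and $k=\lceil\log n\rceil^{a}$ with $a=\lceil2/\eta\rceil$. Use $\kappa'=1$ and $\Delta_t=1$, which satisfy \eqref{eq:deadline}. The instance is built in quasi-polynomial time, and $\log N=O(k\log^2n)$.

Since $(a+2)(1-\eta)<a$, we have $(\log N)^{1-\eta}=o(k)$. The gap in \eqref{eq:gap} is $2^{\Omega(k)}$. So the assumed approximation would decide the formula in quasi-polynomial time.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:eth}]
By the sparsification lemma \cite{IPZ} and the usual splitting of variables, the hypothesis excludes $2^{o(n)}$-time algorithms for 3-CNF formulas with $n$ variables, each occurring $O(1)$ times.

Group the variables into blocks of $s=\lfloor\frac12\log_2n\rfloor$, adding fewer than $s$ dummy variables. Represent each block by one field variable, whose values in $\Omega=\{0,\dots,2^s-1\}$ encode its assignments. By interpolation, each clause has an indicator polynomial in at most three block variables, of degree less than $2^s$ in each.

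Multiply by these polynomials in $O(\sqrt n)$ batches of at most $\sqrt n$ clauses. Then eliminate each block variable, using $\sum_{x\in\Omega}g(x)$. A block occurs in $O(s)$ clauses, so this is a check system with
\[
m=O(n/\log n),\qquad b=O(\sqrt n),\qquad \nu=O(\sqrt n\log n).
\]
Its constant $f_0$ is the number of satisfying assignments modulo $|\F|$.

That number is less than $2^{2n}$. Hence the formula is unsatisfiable exactly when $f_0=0$ for each of $2n$ distinct primes. We choose these primes of polynomial size and large enough for Lemma \ref{lem:game}. For each of them we build an instance with $c_0=0$.

Choose a constant $k$ with $2\cdot0.95^{k/2}\le1/C$. Put $\Delta_t=(1+\lceil1/\kappa'\rceil)^{R-t}$. Then $\sum_{j>t}\Delta_j<\kappa'\Delta_t$, so \eqref{eq:deadline} holds.

The game has $R=O(n/\log n)$ rounds, $2^{O(\sqrt n\log^2n)}$ states, and mass $W=2^{O(\log^2n)}$. Each instance therefore has size $N=2^{O(n/\log n)}$ and is built in that time. By \eqref{eq:gap}, an algorithm with running time $N^{o(\log\log N)}$ would decide satisfiability in time $2^{o(n)}$.
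\end{proof}

\subsection{Economic interpretation}

In the instances of Theorem \ref{thm:pspace}, a driver who hesitates for one period loses his fare for good. The positions of the drivers then record the history in fine detail. The value of one position depends on where that history has sent all the others.

Spare speed makes a pause reversible. Different drivers can ignore different parts of the history at little cost. Because ironing makes revenue concave, the resulting dispersion causes no further loss, and it leaves the fleet as a whole responding to the past in a simple way.

\subsection{Insights for applications}

\paragraph{1. Form of the policy}
With a small speed advantage, or at most speeds without one, it suffices to give each arc a score that is a sum of low-order interactions between past states. The platform dispatches in proportion to the positive scores and posts the corresponding ironed prices. The scores are fitted by concave maximization on simulated histories.

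\paragraph{2. Limitations}
Our worst-case running time is far from practical, and a gap remains between it and the lower bound of Theorem \ref{thm:eth}. With positive costs, the loss is a fraction of GMV. It is a small fraction of profit only when $\varepsilon$ is small relative to the benchmark's margin. Our results also assume that the chains are observed.

\end{document}
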